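# Lost in Transmission: On the Mixing Time of the Averaging Population Protocol with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the noisy averaging protocol of Mallmann-Trenn, Maus and Pajak, a random pair out of $n$ agents exchanges values over a noisy channel in each step, and both agents average. It is known when the values become close. We ask when the population has *forgotten* everything about its input except the average.

We answer this for the sequential model with Gaussian noise and for every input whose potential $\phi_0$ is at most polynomial in $n$, with values measured in units of the noise. The vector of distances to the running average has a total variation cutoff at an explicit time. For example, if half of the agents start at $n^\beta$ and half at $-n^\beta$, with $\beta\ge0$ fixed, the cutoff occurs after
$$\inf_{p\ge3}\frac{1+p\beta}{2-2^{2-p}}\cdot n\ln n$$
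steps. The cutoff time is not determined by $\phi_0$. For $\phi_0\ge n$ it is earlier, by a constant factor, than the time needed to hide the input from an observer who also knows who met whom.

## 1 Introduction

Suppose that $n$ agents each hold a real number. In every step two random agents send each other their values, both messages are perturbed by noise, and each agent moves to the midpoint of what it holds and what it heard. Write $X_i^{(t)}$ for the values at time $t$ and $\varnothing^{(t)}$ for their average. Mallmann-Trenn, Maus and Pajak [15] showed that the potential $\bar\phi(t)=\sum_i(X_i^{(t)}-\varnothing^{(t)})^2$ falls from a large initial value $\phi_0$ to order $n$ within $O(n\ln(\phi_0/n))$ steps. They also showed that $\varnothing^{(t)}$ stays near $\varnothing^{(0)}$ for about $n^2$ steps.

So the population remembers its average for a long time. How long does it remember anything else? Imagine an observer who reads all $n$ values at one moment, but has not seen the *schedule*, that is, the sequence of interacting pairs. We determine until when this observer can tell the given input from one in which all agents already agreed. For Gaussian noise and polynomially bounded inputs, our results are informally as follows.

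1. The input is forgotten abruptly, at a time given by an explicit formula. (Theorem 1.1)
2. This time depends on the shape of the input and has phase transitions. Two inputs with the same potential can differ by a factor of $1.93$. (Corollary 1.2)
3. For $\phi_0\ge n$, an observer who also sees the schedule has a later threshold, at $n\ln\phi_0$ steps. (Proposition 1.3)
4. As a tool, we find the largest distance to the average in the noiseless process, up to a factor $n^{o(1)}$, for each input and each time $O(n\ln n)$. (Theorem 1.4)

### 1.1 Motivation and Related Work

A small potential does not mean that the system is in equilibrium. This matters if the protocol is to recover from a fault, and also if the inputs are private, in which case channel noise is useful. To our knowledge, the total variation mixing time of this protocol has not been studied. We go through the related work by area.

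**Noisy averaging.** Earlier work concerns mean square deviations [15, 18], or restores convergence through decreasing step sizes [11]. Privacy of gossip averaging with noise added to the inputs is studied in [8].

**Noiseless averaging.** For the basic $\ell_2$ theory see [1]. Chatterjee, Diaconis, Sly and Zhang [7] proved an $\ell_1$ cutoff from a point mass, and Caputo, Quattropani and Sau [6] extended it to a Wasserstein cutoff for many exchange models. For integer loads, [4] gives the balancing time up to a constant factor. With infinitely many agents, the process is a one-dimensional inelastic Maxwell model. The moment decay rates $\lambda(p)$ and the tail exponent $3$ that appear below are known from that setting [2, 3].

**Total variation cutoff.** The closest work is that of Jain and Mizgerd [14] on Kac's walk started from a coordinate vector. They combine an $\ell_p$ drift inequality, a blockwise comparison with a branching random walk, and a $\chi^2$ calculation that uses exchangeability. Our Lemmas 3.1 and 3.3 are counterparts of the first two ingredients. Their third ingredient relies on an explicit stationary law and on $n-1$ equal coordinates at the start, and we have neither. Cutoff results for the Gaussian free field [5, 10] condition on the schedule, which by Proposition 1.3 gives the wrong time here.

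**Shuffled vectors.** In sparse detection, a signal at unknown positions shows up either through its total energy or through its largest entries [9]. Han and Niles-Weed [13] bound the divergence of a shuffled product measure from an i.i.d. law. We need a bound of this kind for correlated coordinates, and obtain it by a chain rule argument in the spirit of Stam [16].

### 1.2 Formal Results

We choose units so that the noise has variance $\sigma^2=2$. The centred chain $\mathbf X^{(t)}-\varnothing^{(t)}\mathbf 1$ has a unique stationary law $\pi$ (Section 2). Let $d_x(t)$ be its total variation distance from $\pi$ at time $t$ on input $x$. Let $\mathcal L_x^t$ be the law of the uncentred vector $\mathbf X^{(t)}$.

Sort the distances $|x_i-\varnothing^{(0)}|$ as $z_1\ge\dots\ge z_n$, and put
$$r=\sqrt{\phi_0/n},\qquad b_k=\max\{1,z_k\},\qquad \rho=\max\{1,r\}.$$
Define
$$\lambda(p)=2-2^{2-p},\qquad T_q(k,b)=\inf_{p\ge q}\frac{\ln k+p\ln b}{\lambda(p)},$$
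$$T(x)=\max\Big\{\max_{k\le n}T_2(k,b_k),\ T_3(n,\rho)\Big\}.$$
The first term accounts for outliers that descend from the $k$ largest inputs. The second accounts for outliers left behind by the bulk of the population as it contracts.

**Theorem 1.1 (Cutoff).** *Fix $B,\varepsilon>0$ and consider the sequential model with Gaussian noise. As $n\to\infty$, the following hold uniformly over inputs with $\phi_0\le n^B$.*

(i) *If $t/n\le T(x)-\varepsilon\ln n$, then $d_x(t)=1-o(1)$.*

(ii) *If $t/n\ge T(x)+\varepsilon\ln n$, then $d_x(t)=o(1)$. Moreover, for some $c=c(B,\varepsilon)>0$ and all large $n$,*
$$\mathrm{TV}\big(\mathcal L_x^t,\ \mathcal L^t_{\varnothing^{(0)}\mathbf 1}\big)\le n^{-c}.$$

Since $T(x)\ge\frac12\ln n$, this is a cutoff. The tests used for (i) ignore the agents' names, so the theorem also holds for an observer who sees only the multiset of values.

Let $\gamma=\max_{p\ge2}\lambda(p)/p\approx0.5176$.

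**Corollary 1.2 (Examples).** *Fix $\beta\ge0$. Up to $o(1)$, the ratio $T(x)/\ln n$ equals*

(i) *$\frac12$, if $z_1\le n^{o(1)}$;*

(ii) *$\inf_{p\ge3}(1+p\beta)/\lambda(p)$, if half of the agents hold $n^\beta$ and half hold $-n^\beta$. This equals $2\beta+\frac23$ exactly when $\beta\ge\beta_c=\frac{\ln2}{3(1-\ln2)}\approx0.753$;*

(iii) *$\max\{\frac12,\ \beta/\gamma,\ 2\beta-\frac13\}$, if one agent holds $n^\beta$ and the others hold $0$.*

*For every input with $\phi_0\ge n$,*
$$\ln\phi_0-\tfrac12\ln n\ \le\ T(x)\ \le\ \max\Big\{\ln\phi_0-\tfrac13\ln n,\ \frac{\ln\phi_0}{2\gamma}\Big\}.\tag{1}$$

For instance, a balanced $\pm1$ input and a single value $\sqrt n$ both have $\phi_0\approx n$. They are forgotten after about $0.5\,n\ln n$ and $0.966\,n\ln n$ steps, respectively.

The input contributes $\phi_0(1-1/n)^t$ to $\mathbb E\bar\phi(t)$. By (1), it stays detectable for at least $(\frac12-o(1))n\ln n$ steps after this contribution has dropped to $n$. The upper bound in (1) should be compared with the next result.

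**Proposition 1.3 (Public Schedule).** *In the setting of Theorem 1.1, let $n\le\phi_0\le n^B$. Consider the joint law of the schedule and $\mathbf X^{(t)}$ on the inputs $x$ and $\varnothing^{(0)}\mathbf 1$. The distance between the two laws is $1-o(1)$ if $t/n\le\ln\phi_0-\varepsilon\ln n$, and $o(1)$ if $t/n\ge\ln\phi_0+\varepsilon\ln n$.*

**The noiseless process.** Let $A_tx$ be the result of $t$ steps without noise, and define
$$\psi_q(k,\tau)=\inf_{p\ge q}k^{1/p}e^{-\lambda(p)\tau/p},\qquad M_x(\tau)=\max\Big\{\max_{k\le n}z_k\psi_2(k,\tau),\ r\,\psi_3(n,\tau)\Big\}.$$

**Theorem 1.4 (Largest Distance).** *Fix $B,\varepsilon>0$. For large $n$, uniformly over $x\ne0$ with $\sum_ix_i=0$ and over $\tau=t/n\le B\ln n$,*

(i) *$\|A_tx\|_\infty\le n^{\varepsilon}M_x(\tau)$ with probability at least $1-2n^{-\varepsilon/2}$, and*

(ii) *$\|A_tx\|_\infty\ge n^{-\varepsilon}M_x(\tau)$ with probability $1-o(1)$.*

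### 1.3 Technical Contributions

Given the schedule, the state is $A_tx$ plus a Gaussian vector. Before the cutoff, either some agents have not yet interacted or $A_tx$ has an entry that stands out of the noise. The main task is to show that nothing else can be detected. There are three obstacles: $\|A_tx\|_2$ can still be polynomially large, $\pi$ is not explicit, and a general input has no symmetry.

We first suppose that the input takes only $K$ distinct values. Then the state is invariant under shuffling within $K$ classes, and we can bound its relative entropy with respect to a product measure. This bound tends to infinity, so it does not give mixing directly. However, it remains valid if we attach to the state a random encoding of an *amplified* perturbation. This shows that the perturbation is hard to estimate from the state, which in turn bounds the effect of the unamplified perturbation in total variation.

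For a general input we remove the binary digits of all entries one position at a time. The $l$-th position needs about $2^l$ classes, but has relative size $2^{-l}$, and the two factors cancel.

## 2 Model

**Definition 2.1 (Sequential Model).** In each step a pair $(i,j)\in[n]^2$ is drawn uniformly, independently of the past. We treat a draw with $i=j$ as an idle step. Otherwise $i$ and $j$ *interact*, and their new values are $(X_i+X_j+N_1)/2$ and $(X_i+X_j+N_2)/2$, where $N_1,N_2\sim\mathcal N(0,2)$ are fresh and independent.

**Notation.** We write $\tau=t/n$ for the parallel time and $v(S)=\sum_{j\in S}v_j$. A vector is *centred* if its entries sum to $0$, and $\tilde v$ denotes $v$ minus its average. By translation we assume that the input is centred. "W.h.p." means with probability $1-o(1)$, uniformly over the inputs and times considered. Constants may depend on the parameters declared fixed, and $n$ is large.

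A noiseless step applies the projection $P=I-\frac12(e_i-e_j)(e_i-e_j)^{\top}$, and $A_t$ is a product of $t$ such matrices. It is doubly stochastic. We have $\mathbb EP=(1-\frac1n)I+n^{-2}\mathbf{11}^{\top}$, so
$$\mathbb E\|Pv\|_2^2=(1-1/n)\|v\|_2^2\qquad\text{for centred }v.\tag{2}$$
Let $\xi_s$ be the noise vector added in step $s$. By (2), the series $\sum_{s\ge1}P_1\cdots P_{s-1}\tilde\xi_s$ converges in $L^2$, and its squared norm has mean at most $n$. Its law $\pi$ is stationary for the centred chain, and (2) gives uniqueness.

Given the schedule, $\mathbf X^{(t)}=A_tx+G_t$ with $G_t\sim\mathcal N(0,C_t)$, where $C_t$ does not depend on $x$. Let $\mathcal E_t$ be the event that every agent has interacted by time $t$. Then $\mathbb P[\mathcal E_t^c]\le ne^{-2\tau(1-1/n)}$.

**Fact 2.2 (Accumulated Noise).**

(i) *On $\mathcal E_t$ we have $C_t\succeq I/2$.*

(ii) *$C_t=I-A_tA_t^{\top}+D_t$, where $D_t$ is symmetric with nonnegative entries of sum at most $t$. Moreover, $\mathbb E\operatorname{tr}D_t\le\tau$ and $\mathbb E\operatorname{tr}A_tA_t^{\top}\le1+ne^{-\tau}$.*

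(iii) *If $\tau=O(\ln n)$, then w.h.p. $\|C_t\|_{\rm op}=O(\ln n)$ and $\|G_t\|_\infty=O(\ln n)$.*

(iv) *If $y\sim\pi$, then w.h.p. $\|y\|_\infty\le\ln^2n$. For $i\ne j$, the law of $y_i-y_j$ has no atoms.*

*Proof.* (i) The last noise term that an agent receives affects only that agent, and contributes variance $1/2$.

(ii) An interaction maps $C$ to $PCP+\frac12(e_ie_i^{\top}+e_je_j^{\top})$. As $P^2=P$, it maps $D=C+AA^{\top}-I$ to $PDP+\frac12(e_ie_j^{\top}+e_je_i^{\top})$. This gives the first claim. The trace bounds follow by iterating
$$\mathbb E\operatorname{tr}(PVP)=(1-1/n)\operatorname{tr}V+n^{-2}\,\mathbf 1^{\top}V\mathbf 1 .$$

(iii) An interaction maps $u=D\mathbf 1$ to $Pu+\frac12(e_i+e_j)$. By convexity, $\mathbb E\sum_ie^{u_i}\le n(1+2/n)^t$. Hence w.h.p. $\|C_t\|_{\rm op}\le1+\max_iu_i=O(\ln n)$. Gaussian tails and a union bound give the bound on $G_t$.

(iv) Start from $\pi$ and run $\lceil2n\ln n\rceil$ steps. Then (2) and (iii) give the first claim. For the second, use (i) and let $t\to\infty$. ∎

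## 3 The Noiseless Process: The Largest Distance to the Average

In this section $y^{(t)}=A_tx$, and $\mathrm{cnt}_t(a)=|\{i:|y_i^{(t)}|\ge a\}|$. Let $p_*\in(2,3)$ maximise $\lambda(p)/p$ (Fact A.1). The next three lemmas are proved in Appendix B.

**Lemma 3.1 (One Step Bound).** *Fix $Q,\eta>0$. Let $\Phi\ge0$ be even and nondecreasing on $[0,\infty)$, with $\Phi(au)\le a^Q\Phi(u)$ for $a\ge1$. If $\|y\|_2^2\le nR^2$, then*
$$\mathbb E\sum_i\Phi((Py)_i)\le\Big(1-\frac2n\Big)\sum_i\Phi(y_i)+\frac{4+\eta}n\sum_i\Phi(y_i/2)+O(\Phi(R)).$$

**Lemma 3.2 (Norms).** *Fix $B,\eta>0$. For centred $x\ne0$ and $\tau\le B\ln n$, w.h.p.*
$$\|y^{(t)}\|_2^2\ge n^{1-\eta}r^2e^{-\tau},\qquad \|y^{(t)}\|_{p_*}^{p_*}\le n^{\eta}\Big(\|x\|_{p_*}^{p_*}e^{-\lambda(p_*)\tau}+n\,(re^{-\tau/2})^{p_*}\Big).$$

**Lemma 3.3 (Surviving Outliers).** *Fix $B,\varepsilon>0$. If $\mathrm{cnt}_0(a)\ge k\ge1$ and $\tau\le B\ln n$, then w.h.p. $\|y^{(t)}\|_\infty\ge n^{-\varepsilon}a\,\psi_2(k,\tau)$.*

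*Proof of Theorem 1.4(i).* Scale $x$ so that $M_x(\tau)=n^{-\varepsilon}$. Put $R=n^{\varepsilon/4}r$ and $Q=\max\{3,4(1+2B)/\varepsilon\}$. The expression minimised in $\psi_q$ is at most $n^{1/Q}$ at $p=Q$, and at least $e^{-2\tau/Q}$ for $p>Q$. So restricting to $p\le Q$ costs a factor of at most $n^{\varepsilon/4}$. Hence there are $p_k\in[2,Q]$ and $p_0\in[3,Q]$ with
$$z_k^{p_k}e^{-\lambda(p_k)\tau}\le n^{-\varepsilon}/k,\qquad R^{p_0}e^{-\lambda(p_0)\tau}\le n^{-1-\varepsilon}.$$
For $0\le s\le t$ define
$$\Phi_s(u)=\min_{2\le p\le Q}|u|^p\big(1-\lambda(p)/n\big)^{t-s},\qquad V_s=\sum_i\Phi_s(y_i^{(s)}).$$
Then $V_0\le n^{-\varepsilon}(1+\ln n)$. Since $1-\frac2n+\frac4n2^{-p}=1-\frac{\lambda(p)}n$, we have
$$(1-\tfrac2n)\Phi_{s+1}(u)+\tfrac4n\Phi_{s+1}(u/2)\le\Phi_s(u).$$
Also $\Phi_{s+1}(u/2)\le\Phi_s(u)$.

Let $\mathcal G_s$ be the event that $\|y^{(s')}\|_2^2\le nR^2e^{-s'/n}$ for all $s'\le s$. By (2) and the maximal inequality for nonnegative supermartingales, $\mathbb P[\mathcal G_t^c]\le n^{-\varepsilon/2}$. As $\lambda(p_0)\le p_0/2$, we have $\Phi_{s+1}(Re^{-s/(2n)})=O(n^{-1-\varepsilon})$. So on $\mathcal G_s$, Lemma 3.1 gives
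$$\mathbb E[V_{s+1}\mid y^{(0)},\dots,y^{(s)}]\le(1+\eta/n)V_s+O(n^{-1-\varepsilon}).$$
With $\eta=\varepsilon/(4B)$ we get $\mathbb E[V_t\mathbf 1_{\mathcal G_t}]=O(n^{-3\varepsilon/4}\ln n)$. Since $\|y^{(t)}\|_\infty\ge1$ implies $V_t\ge1$, Markov's inequality finishes the proof. ∎

*Proof of Theorem 1.4(ii).* Let $M'=\max_kz_k\psi_2(k,\tau)$. Lemma 3.3 gives the claim whenever $r\psi_3(n,\tau)\le M'\sqrt{1+\ln n}$.

Put $\tau_1=\frac{2\ln n}{3(1-\ln2)}$ and suppose first that $\tau\le\tau_1$. Some $k$ satisfies $kz_k^2\ge nr^2/(1+\ln n)$. For this $k$ and all $p\ge2$, we have $z_kk^{1/p}\ge rn^{1/p}/\sqrt{1+\ln n}$. By Fact A.1(ii), we are in the case already settled.

It remains to treat $\tau=\tau_1+s$ with $s>0$ and $M'\le r\psi_3(n,\tau)$. We show that at parallel time $s$ the potential is spread over many agents. (Rounding $ns$ changes the estimates by factors $1+o(1)$.) Put $R=re^{-s/2}$. Then
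$$z_k\psi_2(k,\tau)\le r\psi_3(n,\tau)\le rn^{1/3}e^{-\tau/2}=R\,\psi_2(n,\tau_1).\tag{3}$$
By Fact A.1(iii), this gives $z_k^{p_*}e^{-\lambda(p_*)s}\le nR^{p_*}/k$ for all $k$. Lemma 3.2 now shows that w.h.p. $y=y^{(ns)}$ satisfies
$$\|y\|_2^2\ge n^{1-\eta}R^2,\qquad \|y\|_{p_*}^{p_*}\le n^{1+2\eta}R^{p_*}.$$
Entries of magnitude below $n^{-\eta}R$ carry at most half of $\|y\|_2^2$. Hölder's inequality applied to the others gives $\mathrm{cnt}_{ns}(n^{-\eta}R)\ge n^{1-O(\eta)}$, with an absolute implied constant. Apply Lemma 3.3 to the remaining parallel time $\tau_1$. W.h.p.
$$\|y^{(t)}\|_\infty\ge n^{-O(\eta)}R\,\psi_2(n,\tau_1)\ge n^{-O(\eta)}M_x(\tau),$$
by (3). Now take $\eta$ small. ∎

## 4 Convergence in Total Variation

The upper bound rests on two lemmas, proved in Appendix C. The first does not involve the dynamics.

**Lemma 4.1 (Shuffling).** *Partition $[n]$ into $K$ classes, and let $\Pi$ be uniform among the permutations that preserve every class. Let $G\sim\mathcal N(0,C)$ be independent of $\Pi$, with $C\succeq I/2$. For $h,g\in[-1,1]^n$ put $w_j=h_j^2+g_j^2+|C_{jj}-1|$ and*
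$$H_1=K\ln n+\sum_j(C_{jj}-1)^++\sum_S\frac1{|S|}\sum_{j,k\in S}|C_{jk}|,\qquad H_2=\sum_S\frac{|h(S)|+|g(S)|+w(S)}{\sqrt{|S|}},$$
*where $S$ ranges over the classes. There is an absolute constant $c$ such that for all $\eta\in[0,1]$,*
$$\mathrm{TV}\big(\Pi(G+h),\ \Pi(G+h+\eta g)\big)\le c\,\eta\,\big(\sqrt{H_1}+H_2\big).$$

Given the input $x$, call $v$ *admissible* if it is centred and $|v_i|\le6\max\{|x_i|,\rho\}$ for all $i$.

**Lemma 4.2 (Amplified Signals).** *Fix $B,\varepsilon>0$. There is $\delta>0$ with the following property. Let $\phi_0\le n^B$ and $t=\lceil n(T(x)+\varepsilon\ln n)\rceil$. Then for every admissible $v$ and every partition into $K$ classes, $g=n^\delta A_tv$ satisfies*
$$\mathbb P[\|g\|_\infty>1]\le2n^{-\delta/2},\qquad\sum_j(\mathbb Eg_j^2)^2=O(1),\qquad\sum_S\frac{\mathbb E\,g(S)^2}{|S|}=O(K).$$

*Proof of Theorem 1.1(ii).* Both distances are nonincreasing in $t$, so we take $t$ as in Lemma 4.2. Then $\tau=O(\ln n)$ and $\mathbb P[\mathcal E_t^c]\le n^{-\varepsilon}$.

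**Digits.** Let $a_i$ be the least element of $\{1,2,4,\dots\}$ exceeding $|x_i|$. Write $x=\sum_{l\ge1}2^{-l}d^l$ with $d_i^l\in\{0,\operatorname{sgn}(x_i)a_i\}$. Let $x^l$ be the $l$-th partial sum, so $x^0=0$. Both $x^l$ and $d^l$ are bounded entrywise by $a_i\le2\max\{1,|x_i|\}$. Their averages therefore have magnitude at most $4\rho$, and so $\tilde x^l$ and $\tilde d^l$ are admissible.

**Removing one digit.** Partition the agents according to $(a_i,\operatorname{sgn}x_i,d_i^1,\dots,d_i^l)$. There are $K=O(2^l\ln n)$ classes. Both $\tilde x^{l-1}$ and $\tilde x^l$ are constant on each class. So on either input, applying an independent $\Pi$ does not change the law of the state.

Condition on the schedule and use Lemma 4.1 with
$$C=C_t,\qquad h=A_t\tilde x^{l-1},\qquad g=n^\delta A_t\tilde d^l,\qquad\eta=2^{-l}n^{-\delta}.$$
Note that $h+\eta g=A_t\tilde x^l$, and that the bounds of Lemma 4.2 hold for both $g$ and $h$. The hypotheses of Lemma 4.1 fail with probability at most $n^{-\varepsilon}+4n^{-\delta/2}$.

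By Fact 2.2(ii) and symmetry,
$$\mathbb E|C_{jj}-1|\le e^{-\tau}+\frac{1+\tau}n,\qquad\mathbb E\sum_j(C_{jj}-1)^+\le\tau,\qquad\mathbb E|C_{jk}|\le\frac{n+t}{n(n-1)}\quad(j\ne k).$$
Hence $\mathbb EH_1=O(K\ln n)$. As $e^{-\tau}\le n^{-1/2}$, we also get $\sum_j(\mathbb Ew_j)^2=O(1)$. By Cauchy–Schwarz,
$$\sum_S\frac{\mathbb Ew(S)}{\sqrt{|S|}}\le\Big(K\sum_j(\mathbb Ew_j)^2\Big)^{1/2},\qquad\sum_S\frac{\mathbb E|g(S)|}{\sqrt{|S|}}\le\Big(K\sum_S\frac{\mathbb E\,g(S)^2}{|S|}\Big)^{1/2},$$
and likewise for $h$. Thus $\mathbb EH_2=O(K)$. By convexity of total variation,
$$\mathrm{TV}(\mathcal L^t_{\tilde x^{l-1}},\mathcal L^t_{\tilde x^l})\le n^{-\varepsilon}+4n^{-\delta/2}+O(n^{-\delta}\ln^2n).$$

**Summing up.** Add these bounds for $l\le l_0=\lceil(B+2)\log_2n\rceil$. The remainder satisfies $\|A_t(x-\tilde x^{l_0})\|_2=O(1/n)$. On $\mathcal E_t$, shifting $G_t$ by $u$ changes its conditional law by at most $\|u\|_2$ in total variation. This proves $\mathrm{TV}(\mathcal L_x^t,\mathcal L_0^t)\le n^{-c}$.

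Finally, stationarity gives
$$d_x(t)\le\mathrm{TV}(\mathcal L_x^t,\mathcal L_0^t)+\int\mathrm{TV}(\mathcal L_y^t,\mathcal L_0^t)\,\pi(dy).$$
By Fact 2.2(iv), w.h.p. $\|y\|_\infty\le\ln^2n$. Taking $p$ large then shows $T(y)=(\frac12+o(1))\ln n\le T(x)+\frac\varepsilon2\ln n$. So the bound just proved applies to $y$, with $B=2$ and $\varepsilon/2$. ∎

*Proof of Theorem 1.1(i).* Write $T=T(x)$, and suppose first that $T\le\frac{1+\varepsilon}2\ln n$. Then $\tau\le\frac{1-\varepsilon}2\ln n$, and by Fact A.2 w.h.p. two agents were never drawn. The difference of their values lies in the finite set $\{x_k-x_l:k,l\in[n]\}$. Under $\pi$, almost surely no two agents have this property, by Fact 2.2(iv).

Otherwise, let $T=T_q(k,b)$ be a term attaining the maximum. Choose a constant $p\ge3$ with $\lambda(p)(1+\varepsilon)/2\ge1+\varepsilon/2$. Then $p\ln b\ge\lambda(p)T-\ln n\ge\frac\varepsilon2\ln n$. In particular $b>1$, so $b\,\psi_q(k,\tau)$ is one of the terms of $M_x(\tau)$.

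For every $p\ge q$, the affine function $s\mapsto\ln b+(\ln k-\lambda(p)s)/p$ is at least $\ln b$ at $s=0$ and nonnegative at $s=T$. Since $T=O(\ln n)$, it follows that $M_x(\tau)\ge b^{1-\tau/T}\ge n^{c}$ for a constant $c>0$. By Theorem 1.4(ii) and Fact 2.2(iii), w.h.p. some agent is at distance at least $n^{c/2}$ from the running average. Under $\pi$ this has probability $o(1)$. ∎

*Proof of Corollary 1.2.* Part (i) follows by taking $p$ large. For (ii), the derivative of $(1+p\beta)/\lambda(p)$ has the sign of $\beta\lambda(p)-(1+p\beta)\lambda'(p)$. This increases in $p$, and it is nonnegative at $p=3$ exactly when $\beta\ge\beta_c$.

In (iii), the term $k=1$ contributes $\beta/\gamma$, and the terms $k\ge2$ are at most $T_3(n,\rho)$. The latter contributes $\frac12$ if $\beta\le\frac12$. Otherwise it contributes at most $2\beta-\frac13$, with equality for $\beta\ge\frac12+\beta_c$. For $\beta\le\frac12+\beta_c$ we have $2\beta-\frac13\le\beta/\gamma$, which gives the formula.

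The lower bound in (1) uses $\lambda(p)\le\min\{2,p/2\}$ for $p\ge3$. For the upper bound, take $p=3$ in $T_3$ and $p=p_*$ in $T_2$, and use $kb_k^2\le\phi_0$. ∎

*Proof of Proposition 1.3.* The distance equals $\mathbb E\,\mathrm{TV}(\mathcal N(h,C_t),\mathcal N(0,C_t))$ with $h=A_tx$. Above the threshold it is at most $\mathbb P[\mathcal E_t^c]+\mathbb E\|h\|_2=o(1)$, by (2). Below the threshold, w.h.p. $\|h\|_2^2\ge n^{\varepsilon/2}$ by Lemma 3.2, while the noise in direction $h$ has variance $O(\ln n)$ by Fact 2.2(iii). ∎

## 5 Conclusion and Open Problems

For the sequential model with Gaussian noise and polynomially bounded inputs, we located the time at which the input is forgotten up to $o(n\ln n)$ steps. We did not determine the cutoff window or its profile. Lemma 4.1 uses Gaussianity, and it would be interesting to know whether the same formula holds for discrete noise with rounding. The synchronous model of [15] is also left open. There every agent interacts in every round, so outliers cannot survive by avoiding interactions, and we expect a different formula.

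## A Auxiliary Claims

**Fact A.1.** *Let $\tau_1=\frac{2\ln n}{3(1-\ln2)}$.*

(i) *For $p\ge2$ we have $1\le\lambda(p)\le\min\{2,3p/4\}$, and $\lambda(p)>p/2$ exactly when $2<p<3$. In particular $p_*\in(2,3)$.*

(ii) *$\psi_2(n,\tau)=\psi_3(n,\tau)$ for $\tau\le\tau_1$, and $\psi_2(n,\tau_1)=n^{1/3}e^{-\tau_1/2}$.*

(iii) *For $1\le k\le n$ and $s\ge0$, we have $\psi_2(k,\tau_1+s)\ge(k/n)^{1/p_*}e^{-\gamma s}\psi_2(n,\tau_1)$.*

*Proof.* (i) The function $\lambda$ is increasing and strictly concave, with $\lambda(2)=1$, $\lambda(3)=3/2$ and $\lambda'(2)=\ln2<3/4$.

(ii) The derivative of $(\ln n-\lambda(p)\tau)/p$ has the sign of $(\lambda(p)-p\lambda'(p))\tau-\ln n$. The bracket increases in $p$ and equals $\frac32(1-\ln2)$ at $p=3$.

(iii) Raising $p<p_*$ to $p_*$ increases neither $k^{1/p}$ nor $e^{-\lambda(p)\tau/p}$, so we may assume $p\ge p_*$. Then $(k/n)^{1/p}\ge(k/n)^{1/p_*}$ and $\lambda(p)/p\le\gamma$. ∎

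**Fact A.2.** *The number of agents of a set $J$ that are never drawn in $t$ steps has mean $|J|(1-1/n)^{2t}$, and its variance is at most its mean.*

*Proof.* The indicators are negatively correlated, since $1-2/n\le(1-1/n)^2$. ∎

**Theorem A.3 (Gebelein [12]).** *If $(U,V)$ is jointly Gaussian with correlation $\varrho$, then $|\operatorname{Cov}(f(U),f'(V))|\le|\varrho|\sqrt{\operatorname{Var}f(U)\operatorname{Var}f'(V)}$ for all functions $f,f'$ with finite variances.*

**Theorem A.4 (Efron–Stein, see [17]).** *Let $F$ be a square integrable function of independent variables, and let $F_s$ be its value after resampling the $s$-th variable. Then $\operatorname{Var}F\le\frac12\sum_s\mathbb E(F-F_s)^2$.*

## B Missing Proofs: The Noiseless Process (Section 3)

### B.1 One Step Bound and Norms

*Proof of Lemma 3.1.* The left-hand side equals
$$\Big(1-\frac2n\Big)\sum_i\Phi(y_i)+\frac2{n^2}\sum_{i,j}\Phi\Big(\frac{y_i+y_j}2\Big).$$
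Let $\Lambda\ge1$, and consider a pair with $|y_j|\le|y_i|$.

- If $|y_i|\le\Lambda^2R$, its term is at most $\Lambda^{2Q}\Phi(R)$.
- If $|y_i|>\Lambda^2R$ and $|y_j|\le\Lambda R$, its term is at most $(1+1/\Lambda)^Q\Phi(y_i/2)$.
- At most $n/\Lambda^2$ indices have $|y_j|>\Lambda R$. For these the term is at most $2^Q\Phi(y_i/2)$.

So the double sum is at most
$$2n\big((1+1/\Lambda)^Q+2^Q\Lambda^{-2}\big)\sum_i\Phi(y_i/2)+n^2\Lambda^{2Q}\Phi(R).$$
Take $\Lambda$ to be a large constant. ∎

*Proof of Lemma 3.2.* Assume $\|x\|_2=1$, and put $p=p_*$, $q=p/2$ and $\theta=1-1/n$. By (2), $W_t=\theta^{-t}\|y^{(t)}\|_2^2$ is a martingale of mean $1$. Let $w_t=\mathbb EW_t^q$ and $u_t=\theta^{-qt}\,\mathbb E\|y^{(t)}\|_p^p$.

Choose $\ell\in(q,\lambda(p))$ with $(\lambda(p)-\ell)B\le\eta/2$. Lemma 3.1 with $\Phi(u)=|u|^p$ gives
$$\mathbb E\|y^{(t+1)}\|_p^p\le(1-\ell/n)\,\mathbb E\|y^{(t)}\|_p^p+O(n^{-q}\theta^{qt}w_t).\tag{4}$$
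Hence $u_{t+1}\le(1-c_1/n)u_t+c_2n^{-q}w_t$ for constants $c_1,c_2>0$.

A step lowers $\|y\|_2^2$ by $\Delta=(y_i-y_j)^2/2$. Given $y$, we have $\mathbb E|\Delta-\mathbb E\Delta|^q=O(\|y\|_p^p/n)$. The derivative of $|\cdot|^q$ is $(q-1)$-Hölder, so $|a+b|^q\le a^q+qa^{q-1}b+O(|b|^q)$ for $a\ge0$. This yields $w_{t+1}\le w_t+c_3u_t/n$.

Therefore $w_t+(c_3/c_1)u_t$ grows by a factor of at most $1+O(n^{-q})$ per step. So $w_t=O(1)$ for $t\le t_1=\lfloor n^q\rfloor$. Iterating (4) now gives
$$\mathbb E\|y^{(t)}\|_p^p\le e^{-\ell\tau}\|x\|_p^p+O(tn^{-q}e^{-q\tau}).$$
The second claim follows from Markov's inequality.

For the first claim, $\mathbb EW_{t_1}=1$ and $w_{t_1}=O(1)$ give $\mathbb P[W_{t_1}\ge\frac12]\ge c_4>0$, by Hölder's inequality. Put $\zeta=c_4/4$. Once $W$ is below $\zeta$, the conditional probability of $W_{t_1}\ge\frac12$ is at most $c_4/2$. So from any nonzero centred input, $W$ stays at least $\zeta$ for $t_1$ steps with probability at least $c_4/2$.

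Restart this argument whenever $W$ falls below $\zeta$ times its value at the previous restart. W.h.p. there are fewer than $\sqrt{\ln n}$ restarts by time $t$. It remains to control the overshoots. A step with $\Delta>\frac34\|y\|_2^2$ requires both $y_i^2$ and $y_j^2$ to exceed $\|y\|_2^2/25$, which has probability at most $625/n^2$. W.h.p. no such step occurs by time $t$. Then $W_t\ge(\zeta/4)^{1+\sqrt{\ln n}}=n^{-o(1)}$. Finally, $\theta^t=(1-o(1))e^{-\tau}$. ∎

### B.2 Surviving Outliers

Values of opposite sign can cancel. The next lemma uses that frequent cancellation is possible only when large values are plentiful.

**Lemma B.1 (One Block).** *Fix integers $s,j\ge1$ and let $m=e^{-2s}(4s)^j/j!$. There is $\delta\in(0,1)$ such that the following holds. If $\mathrm{cnt}_0(a)\ge k>0$, then with probability $1-O(1/k)$,*
$$\mathrm{cnt}_{sn}(2^{-j-1}a)\ge\min\{mk/2,\ \delta n\}.$$

*Proof.* Let $I\subseteq J$ be the sets of agents whose initial magnitude is at least $a$ and at least $2^{-j-1}a$, respectively.

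Consider a Yule tree in which each leaf splits in two at rate $2$. At time $s$ the expected number of leaves of depth $j$ is $2^j\,\mathbb P[\mathrm{Poi}(2s)=j]=m$. Choose a constant $\Lambda$ such that trees with at most $\Lambda$ leaves contribute at least $0.9m$ to this expectation. Choose $\delta'\in(0,\frac12)$ with $(1-2\delta')^\Lambda\ge0.9$, and put $\delta=\delta'e^{-2s}/4$.

If $|J|>\delta'n$, then by Fact A.2 at least $\delta n$ agents of $J$ are never drawn, with probability $1-O(1/n)$. So assume $|J|\le\delta'n$.

Explore the history of an agent $u$ backwards from time $sn$, starting with a single leaf labelled $u$. When the label of a leaf interacts with an agent that is not yet a label, split this leaf into two, labelled by the two agents. Abort if two labels interact or if there are more than $\Lambda$ leaves. If we do not abort, then
$$y_u^{(sn)}=\sum_{\text{leaves }v}2^{-\mathrm{depth}(v)}y_v^{(0)}.$$
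Call $u$ *good* if we do not abort, one leaf of depth $j$ lies in $I$, and all other leaves lie outside $J$. A good agent ends with magnitude at least $2^{-j-1}a$. Let $F$ be the number of good agents.

Before an abort, each leaf splits with probability $(2+o(1))/n$ per step, and two labels interact with probability $O(n^{-2})$ per step. So the probability of each shape with at most $\Lambda$ leaves converges to its Yule probability. For a uniform root and a given shape, the labels are a uniform sample without replacement. Hence $\mathbb EF\ge(0.81-o(1))m|I|$.

Now resample one step. Let $V$ be the set of agents within distance $\Lambda$ of the old or the new pair, in the multigraph formed by the other steps. This multigraph has $O(n)$ independent uniform edges, so $\mathbb E|V|^2=O(1)$. If $u$ is good under exactly one of the two schedules, then its tree under that schedule meets one of the two pairs. So its leaf in $I$ belongs to $V$.

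Each agent of $I$ is such a leaf for at most $2^j$ good agents, because the columns of $A_{sn}$ sum to $1$. Thus $F$ changes by at most $2^j|V\cap I|$. By symmetry,
$$\mathbb E|V\cap I|^2\le\mathbb E\big[|V|\,|V\cap I|\big]=\frac{|I|}n\,\mathbb E|V|^2 .$$
Theorem A.4 gives $\operatorname{Var}F=O(|I|)$, and Chebyshev's inequality finishes the proof. ∎

*Proof of Lemma 3.3.* The norm $\|y^{(t)}\|_\infty$ never increases, so it suffices to find a large value at some time after $t$. Let $L=\lceil\sqrt{\ln n}\rceil$.

**Initial phase.** If $k<L$, we first produce $L$ large values. Suppose that fewer than $L$ marked agents have magnitude at least $b$, starting with one agent and $b=a$. Wait until $\mathrm{cnt}(b/2)\ge L$, which ends the phase, or until a marked agent interacts. In the second case its partner has magnitude below $b/2$, except with probability $O(L/n)$. Both then end with magnitude at least $b/4$. Mark the partner, replace $b$ by $b/4$, and repeat. In all cases, w.h.p. we reach a stopping time with $\mathrm{cnt}(4^{-L}a)\ge k_0=\max\{k,L\}$.

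**Parameters.** Let $\kappa(\mu)=\mu\ln(4e/\mu)-2$. Then $\kappa(0)=-2$, $\kappa(1)>0$, and $\kappa'\ge\ln2$ on $(0,2]$. Let $\mu\in[0,1]$ be least with $ke^{\kappa(\mu)\tau}\ge1$. Then $-2\le\kappa(\mu)\le0$, and
$$2^{-\mu\tau}\ge\psi_2(k,\tau).\tag{5}$$
For $\mu=0$ this follows by letting $p\to\infty$. For $\mu>0$ take $p=2-\log_2\mu$. Then $\kappa(\mu)=p\mu\ln2-\lambda(p)$ and $\ln k=-\kappa(\mu)\tau$, so $k^{1/p}e^{-\lambda(p)\tau/p}=2^{-\mu\tau}$.

Let $\eta=\min\{\frac12,\frac\varepsilon{3B}\}$. Fix an integer $s\ge2/\eta$ with $2^{\eta s}\ge4e\sqrt{2s}$, and put $j=\lceil(\mu+\eta)s\rceil\le2s$. From $j!\le e\sqrt j\,(j/e)^j$ we get
$$m\ge\frac{e^{s\kappa(j/s)}}{e\sqrt{2s}}\ge2\chi,\qquad\text{where }\chi=2e^{s\kappa(\mu)}.$$
Only finitely many $j$ can occur, so the constants of Lemma B.1 are uniform.

**Blocks.** Apply Lemma B.1 to $\lceil\tau/s\rceil$ consecutive blocks, with targets $k_{l+1}=\min\{\chi k_l,\delta n\}$. By induction, $k_l\ge\delta\min\{k_0\chi^l,n\}$. For $ls\le\tau$ we have $k_0\chi^l\ge2^l\max\{1,Le^{-2sl}\}$. The total failure probability is therefore
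$$O\Big(\frac{\ln n}n+\sum_{l\ge0}2^{-l}\min\{1,e^{2sl}/L\}\Big)=o(1).$$
The last target is positive, so some agent ends with magnitude at least
$$4^{-L}a\,2^{-(j+1)\lceil\tau/s\rceil}\ge n^{-o(1)}a\,2^{-(\mu+2\eta)\tau}.$$
By (5), this is at least $n^{-\varepsilon}a\,\psi_2(k,\tau)$. ∎

## C Missing Proofs: Total Variation (Section 4)

### C.1 Proof of Lemma 4.1

**From total variation to estimation.** Write $G=G'+\xi+\xi'$, with independent $\xi,\xi'\sim\mathcal N(0,I/8)$ and $G'\sim\mathcal N(0,C-I/4)$. For $\theta\in[0,\eta]$ let
$$U=G'+h+\theta g,\qquad Z=\Pi(U+\xi).$$
Given a measurable $F:\mathbb R^n\to[0,1]$, let $\Psi(z)=\mathbb EF(z+\xi')$. Differentiating the Gaussian density gives $\|\nabla\Psi\|_2\le\sqrt8$. We have $\mathbb EF(\Pi(G+h+\theta g))=\mathbb E\Psi(Z)$, and
$$\Big|\frac d{d\theta}\mathbb E\Psi(Z)\Big|=\big|\mathbb E\langle\Pi g,\nabla\Psi(Z)\rangle\big|\le\Big(8\,\mathbb E\big\|\mathbb E[\Pi g\mid Z]\big\|_2^2\Big)^{1/2}.\tag{6}$$

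**From estimation to entropy.** Given all the variables so far, draw independent signs $Y_i\in\{\pm1\}$ with means $(\Pi g)_i$. Let $\nu$ be the product of $\mathcal N(0,7/8)$ and a fair sign. By Pinsker's inequality, and superadditivity of relative entropy with respect to a product measure,
$$\tfrac12\,\mathbb E\big\|\mathbb E[\Pi g\mid Z]\big\|_2^2=\tfrac12\sum_i\mathbb E\big[\mathbb E[Y_i\mid Z]^2\big]\le\mathrm{KL}\big((Z,Y)\,\|\,\nu^{\otimes n}\big).\tag{7}$$
By (6) and (7), it suffices to show that this relative entropy is $O(H_1+H_2^2)$, uniformly in $\theta$.

**Removing large variances.** Call $j$ *bad* if $C_{jj}>33/32$. If more than half of a class $S$ is bad, split all of it into singletons. Otherwise split off only its bad indices as singletons, and call the rest $S'$. This creates at most $64\sum_j(C_{jj}-1)^+$ singletons.

Shuffling within the new classes and then within the old ones is the same in law as shuffling within the old ones. Since $\nu^{\otimes n}$ is exchangeable, convexity allows us to bound the relative entropy for the new partition instead.

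**Chain rule.** Let $\varphi_v$ be the density of $\mathcal N(0,v)$. Given $U$, a position that receives index $j$ shows a pair $(z,y)$ with density
$$f_j(z,y)=\varphi_{1/8}(z-U_j)\,\frac{1+yg_j}2 .$$
Reveal the positions one at a time and apply the chain rule. By convexity, each term can only grow if we also condition on $U$ and on the indices sent to earlier positions.

A singleton $j$ then costs $\mathbb E\,\mathrm{KL}(f_j\|\nu)=O(1+\mathbb EU_j^2)=O(1+(C_{jj}-1)^+)$. Together, the new singletons cost $O(H_1)$.

Consider a class $S'$ of size $N$. Put $\ell_j=f_j/\nu-1$, where $\nu$ also denotes its density, and take norms in $L^2(\nu)$. When $m$ indices remain, they form a uniform $m$-subset $R\subseteq S'$ independent of $U$. The next pair has density $\frac1m\sum_{j\in R}f_j$. We use $\mathrm{KL}\le\chi^2$, and that sampling without replacement has no larger variance than sampling with replacement. This position then costs at most
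$$\mathbb E\Big\|\frac1m\sum_{j\in R}\ell_j\Big\|^2\le\mathbb E\Big\|\frac1N\sum_{j\in S'}\ell_j\Big\|^2+\frac1m\max_{j\in S'}\mathbb E\|\ell_j\|^2 .\tag{8}$$

We need three estimates. Write $\mu_j=h_j+\theta g_j\in[-2,2]$.

(a) *Second moments.* The function $\mathbb E[\varphi_{1/8}(z-U_j)^2]$ is a constant times $\varphi_{C_{jj}-3/16}(z-\mu_j)$. For $j\in S'$ we have $\frac5{16}\le C_{jj}-\frac3{16}\le\frac{27}{32}<\frac78$. Hence $\mathbb E\|\ell_j\|^2=O(1)$.

(b) *Covariances.* Each $U_j$ has variance at least $1/4$, so the correlation of $U_j$ and $U_k$ is at most $4|C_{jk}|$ in absolute value. Apply Theorem A.3 for each $(z,y)$, then Cauchy–Schwarz and (a). This gives
$$\mathbb E\Big\|\sum_{j\in S'}(\ell_j-\mathbb E\ell_j)\Big\|^2=O\Big(\sum_{j,k\in S}|C_{jk}|\Big).$$

(c) *Means.* We have $\mathbb E\ell_j=\Gamma(\mu_j,g_j,C_{jj})$, where
$$\Gamma(\mu,a,v)=(1+ya)\,\frac{\varphi_{v-1/8}(z-\mu)}{\varphi_{7/8}(z)}-1 .$$
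This is a smooth map from $[-2,2]\times[-1,1]\times[\frac12,\frac{33}{32}]$ to $L^2(\nu)$, because $v-\frac18<\frac74$. It vanishes at $(0,0,1)$. By Taylor's theorem, $\Gamma=\mu\Gamma_1+a\Gamma_2+O(\mu^2+a^2+|v-1|)$ in norm, for fixed $\Gamma_1,\Gamma_2\in L^2(\nu)$. Since $|S\setminus S'|\le32\,w(S)$,
$$\Big\|\sum_{j\in S'}\mathbb E\ell_j\Big\|=O\big(|h(S)|+|g(S)|+w(S)\big).$$

Sum (8) over $m=1,\dots,N$ and use $N\ge|S|/2$. The class $S'$ costs
$$O\Big(\ln n+\frac1{|S|}\sum_{j,k\in S}|C_{jk}|+\frac{(|h(S)|+|g(S)|+w(S))^2}{|S|}\Big).$$
The total over all classes is $O(H_1+H_2^2)$. ∎

### C.2 Proof of Lemma 4.2

Write $T=T(x)=O(\ln n)$. We may assume $v\ne0$. Admissibility gives $\|v\|_2^2\le72n\rho^2$.

**The maximum.** Choose a constant $Q\ge3$ with $(2/\lambda(Q)-1)T\le\frac\varepsilon2\ln n$. Restricting the infimum in $T_q$ to $p\le Q$ increases it by a factor of at most $2/\lambda(Q)$. So for every term $T_q(k,b)$ in the definition of $T$, some $p\in[q,Q]$ satisfies
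$$\ln k+p\ln b\le\lambda(p)\big(\tau-\tfrac\varepsilon2\ln n\big).$$
With $\delta=\varepsilon/(6Q)$, this gives $b_k\psi_2(k,\tau)\le n^{-3\delta}$ and $\rho\,\psi_3(n,\tau)\le n^{-3\delta}$.

The $k$-th largest magnitude in $v$ is at most $6\max\{b_k,\rho\}$, and $\psi_2(k,\tau)\le\psi_3(n,\tau)$. Hence $M_v(\tau)\le9n^{-3\delta}$. Theorem 1.4(i), with $\delta$ in place of $\varepsilon$, gives the first claim.

**Norms of the input.** By Fact A.1(i),
$$T\ge\tfrac12\ln n+2\ln\rho,\qquad T\ge\tfrac12\ln k+\tfrac43\ln b_k .$$
So $n\rho^4\le e^{2T}$ and $b_k^4\le k^{-3/2}e^{3T}$. As $\delta\le\varepsilon/2$, the vector $u=n^\delta v$ satisfies
$$\|u\|_2^2\,e^{-\tau}=O(\sqrt n),\qquad\|u\|_4^4\,e^{-3\tau}=O(1).\tag{9}$$

**Second moments.** For centred $y$ and $y'=Py$, direct calculation gives
$$\mathbb E(y_j')^2=\Big(1-\frac3{2n}\Big)y_j^2+\frac{\|y\|_2^2}{2n^2},$$
$$\mathbb E\,y'(S)^2\le\Big(1-\frac2n\Big)y(S)^2+\frac1{2n}\sum_{j\in S}\Big(y_j^2+\frac{\|y\|_2^2}n\Big).$$
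For the second line, the increment of $y(S)$ has mean $-y(S)/n$ and second moment $\frac1{2n^2}\sum_{j\in S,\,k\notin S}(y_j-y_k)^2$. Induction on $t$, using (2), yields
$$\mathbb Eg_j^2\le u_j^2\Big(1-\frac3{2n}\Big)^t+\frac{\|u\|_2^2}n\Big(1-\frac1n\Big)^t,$$
$$\mathbb E\,g(S)^2\le u(S)^2\Big(1-\frac2n\Big)^t+\sum_{j\in S}\Big[u_j^2\Big(1-\frac3{2n}\Big)^t+\frac{\|u\|_2^2}n\Big(1-\frac1n\Big)^t\Big].$$
Together with (9) and $e^{-\tau}\le n^{-1/2}$, we conclude that
$$\sum_j(\mathbb Eg_j^2)^2\le2\|u\|_4^4e^{-3\tau}+\frac2n\|u\|_2^4e^{-2\tau}=O(1),$$
$$\sum_S\frac{\mathbb E\,g(S)^2}{|S|}\le\|u\|_2^2e^{-2\tau}+K\Big(\|u\|_4^2e^{-3\tau/2}+\frac{\|u\|_2^2}ne^{-\tau}\Big)=O(K).\qquad∎$$
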